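\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite support of optimal relaxed controls for linear SDEs with
application to bond portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider relaxed control of a scalar linear stochastic differential
equation driven by infinitely many Brownian motions, with a smooth cost that need
not be convex. In two situations we prove that an optimal control needs only
finitely many atoms, at almost every time at which its adjoint process is nonzero.
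In the first, the market price of risk is a Gaussian process that is rough relative
to the available volatilities, and the other coefficients are deterministic. In the
second, the coefficients are random, the available volatilities form a set of box
dimension uniformly less than two, and the conclusion holds for a prevalent set of
bounded perturbations of the market price of risk. Consequently, in
Heath--Jarrow--Morton models of either kind, a long-only investor with a mean
variance criterion, or with a smooth utility of terminal wealth and positive
marginal utility, needs only finitely many bonds at almost every time.

\bigskip
\textbf{Keywords.} Relaxed control, finite support, second variation, prevalence,
bond portfolio.

\bigskip
\textbf{AMS subject classification.} 93E20, 60H30, 91G10, 91G30.
\end{abstract}

\section{Introduction}
The aim of this paper is to show that optimal measure-valued controls are often
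finitely supported, even when the driving noise is infinite dimensional. The
question comes from the bond portfolio problem of Andersson and Djehiche \cite{ad}.
An investor spreads her wealth $X_t$ over zero coupon bonds with times to maturity in
$U=[0,T^*]$, according to a probability measure $\mu_t$. Then
\begin{align}\label{wealth}
dX_t=X_tr_t^0\,dt+X_t\Big\langle\int_Uv_t(u)\mu_t(du),\,dB_t+\Theta_t\,dt\Big\rangle,
\end{align}
where $r^0$ is the short rate, $v$ the bond volatility and $\Theta$ the market price
of risk. The optimality conditions in \cite{ad} involve backward equations that are
left unsolved there, so they do not reveal what an optimal $\mu_t$ looks like. With
finitely many Brownian motions, Carath\'eodory's theorem shows that finitely many
bonds suffice. With infinitely many, as in the random field model of Kennedy
\cite{kennedy}, each maturity carries its own risk, and diversification suggests
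holding a continuum of bonds. We show that in large classes of such models this does
not happen.

\medskip\noindent We work with the relaxed state equation
\begin{align*}
dx_t=\int_Ub(t,x_t,u)\mu_t(du)\,dt
+\Big\langle\int_U\sigma(t,x_t,u)\mu_t(du),\,dB_t+\Theta_t\,dt\Big\rangle,
\end{align*}
where $x$ is scalar, $b$ and $\sigma$ are affine in $x$, and $B$ is a cylindrical
Brownian motion. The cost is
\begin{align*}
J(\mu)=\E\Big(\int_0^T\!\!\int_Uh(t,x_t,u)\mu_t(du)\,dt+g(x_T)\Big),
\end{align*}
with $g$ and $h$ smooth in $x$ and not necessarily convex.

\medskip
The maximum principle for a controlled diffusion coefficient is due to Peng
\cite{peng}; versions for the present model were studied in \cite{ad} and in
Andersson \cite{andersson}. Measure-valued bond portfolios were introduced by Bj\"ork
et al.\ \cite{bkr}. When short sales are allowed, even signed measures form too small
a class, see De Donno and Pratelli \cite{dp}, and optimal portfolios are sought among
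distributions, see Ekeland and Taflin \cite{et} and Ringer and Tehranchi \cite{rt}.
The results closest to ours concern the projection of one Gaussian vector on a convex
set. There the dimension of the face containing the projection is controlled by
Gaussian integration by parts, see Meyer and Woodroofe \cite{mw} and, for measures,
Poon and Peyr\'e \cite{pp}. The infinite dimensional theory, based on Gaussian width,
goes back to Tsirel'son \cite{tsirelson}. These ideas apply directly to a logarithmic
investor, who solves a projection problem at each instant. For other costs the
instantaneous problem involves the adjoint processes, which depend on the unknown
control and are neither Gaussian nor known to be regular. We know of no earlier
finite support theorem in that setting.

\medskip
There are two main results. Both say that, almost everywhere on the set where the
adjoint process is nonzero, the volatility vectors mixed by an optimal control span a
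finite dimensional space. Theorem \ref{gauss} proves this for every optimal control
when $\Theta$ is a Gaussian process satisfying the roughness condition (A.5) and the
other coefficients are deterministic. The model is not perturbed, no Markov property
is assumed, and $\Theta$ may be driven by the same Brownian motions as the state. The
proof rotates the Brownian motion. A control that mixes infinitely many independent
volatilities can adjust its exposure to directions of the noise that hardly affect
$\Theta$. Rotating such a direction into the noise of $\Theta$ leaves the optimal
value unchanged, and the resulting second order inequalities lead to a contradiction.
Adapted rotations are a familiar tool in analysis on path space, see Cruzeiro and
Malliavin \cite{cm}.

Theorem \ref{generic} allows general random coefficients, provided the volatility
vectors form a set of box dimension uniformly less than two. It gives the conclusion,
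with a moment bound, for almost every bounded perturbation of $\Theta$ in the sense
of Hunt et al.\ \cite{hsy}. Here the main tool is Gaussian integration by parts,
applied to the optimal value. Examples show that the width condition in (A.5) cannot
be dropped and that the dimension bound is sharp. In both theorems the number and
location of the atoms vary with time and chance. Controls that average $\sigma$ are
in general not limits of strict controls, see Bahlali et al.\ \cite{bmm}, and we use
no such approximation.

\medskip
Section 2 sets up the problem. The two theorems are stated in Sections 3 and 4, and
Section 5 applies them to bond portfolios. The proofs are given in Section 6.

\section{Formulation of the problem}
Let $H$ be a separable real Hilbert space and $U$ a compact metric space. Let $B$ be
a cylindrical Brownian motion on $H$, defined on a filtered probability space
$(\Omega,\mathcal F,\mathcal F_t,\P)$ with the usual conditions. The filtration may
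be larger than that of $B$. For a function $\varphi$ on $U$ and a finite signed
measure $\nu$ we write $\varphi(\nu)=\int\varphi\,d\nu$. The state equation is
\begin{align}\label{state}
dx_t=b(t,x_t,\mu_t)\,dt+\ip{\sigma(t,x_t,\mu_t)}{dB_t+\Theta_t\,dt},
\qquad 0\le t\le T,
\end{align}
with $x_0\in\R$ given and
\begin{align*}
b(t,x,u)=\upsilon_t(u)+\phi_t(u)x\in\R,\qquad
\sigma(t,x,u)=\chi_t(u)+\psi_t(u)x\in H.
\end{align*}
The cost is $J(\mu)=\E\big(\int_0^Th(t,x_t,\mu_t)dt+g(x_T)\big)$. Put $O=\R$ and
$\varrho(x)=1+|x|$. If $\upsilon=\chi=0$ and $x_0>0$, the state is positive and we
may instead take $O=(0,\infty)$ and $\varrho(x)=x+1/x$. The following assumptions are
in force throughout, with a constant $K\ge1$.
\begin{itemize}
\item[(A.1)] $\upsilon,\phi,\chi,\psi$ are predictable and continuous in $u$, and
$|\chi|,|\psi|\le K$.
\item[(A.2)] $\Theta$ is predictable and $H$-valued, and for every $k\ge1$
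\begin{align*}
\E\exp\Big(k\int_0^T\big(\sup_u|\phi_t(u)|+|\Theta_t|\big)dt\Big)
+\E\Big(\int_0^T\sup_u|\upsilon_t(u)|\,dt\Big)^k<\infty.
\end{align*}
\item[(A.3)] $g$ and $h$ are Borel functions of class $C^2$ in $x\in O$. They and
their first two $x$-derivatives are bounded in absolute value by $K\varrho(x)^K$, and
$h$ and $h_x$ are continuous in $u$.
\end{itemize}

\begin{definition}
A relaxed control is a predictable process $\mu$ with values in the probability
measures on $U$. It is optimal if $J(\mu)=V:=\inf J$. Its dimension
$N_t\in\{0,1,\dots,\infty\}$ is the dimension of the affine hull of
$\{\sigma(t,x_t,u):u\in\operatorname{supp}\mu_t\}$.
\end{definition}

The number $N_t$ is the rank of the covariance operator of $\sigma(t,x_t,\cdot)$
under $\mu_t$, so it is predictable. If the vectors $\sigma(t,x_t,u)$, $u\in U$, are
affinely independent, then the support of $\mu_t$ has exactly $N_t+1$ points. In
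general, Carath\'eodory's theorem applied to $(\sigma,b,h)$ and measurable selection
allow us to replace $\mu_t$, wherever $N_t<\infty$, by a measure with at most $N_t+3$
atoms. This changes neither the state nor the cost.

Below, ``a.e.'' refers to $dt\otimes\P$. We use the set of available volatilities and
an associated seminorm on $H$-valued processes,
\begin{align*}
\Gamma_t=\{\chi_t(u),\psi_t(u):u\in U\},\qquad
[\eta]^2=\E\int_0^T\sup_{\gamma\in\Gamma_t}\ip{\gamma}{\eta_t}^2dt .
\end{align*}

\section{Finite support under a Gaussian market price of risk}
The first two subsections use only (A.1)--(A.3) and serve both main results.

\subsection{Adjoint processes}
Fix a control $\mu$ with state $x$, and put
\begin{align*}
\bar\sigma_t=\sigma(t,x_t,\mu_t),\qquad\bar\psi_t=\psi_t(\mu_t),\qquad
a_t(u)=\phi_t(u)+\ip{\psi_t(u)}{\Theta_t}.
\end{align*}
The adjoint processes $(p,q)$, with values in $\R\times H$, solve
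\begin{align}\label{adjoint}
dp_t=-\big(a_t(\mu_t)p_t+\ip{\bar\psi_t}{q_t}+h_x(t,x_t,\mu_t)\big)dt
+\ip{q_t}{dB_t}+dM_t^\perp
\end{align}
with $p_T=g'(x_T)$, where $M^\perp$ is a local martingale orthogonal to $B$. Inside
time integrals we identify $p$ with its predictable version $p_-$. The linearized
state equation with sources $(\alpha,\zeta)$ is
\begin{align}\label{lin}
dy_t=\big(a_t(\mu_t)y_t+\alpha_t\big)dt+\ip{\bar\psi_ty_t+\zeta_t}{dB_t},
\qquad y_0=0 .
\end{align}

\begin{lem}\label{dual}
Put $R=1+K\sup_t\varrho(x_t)^K$. There are a solution of \eqref{adjoint} and a
predictable process $\Lambda\ge1$ such that $R$, $\sup_t|p_t|$, $\int_0^T|q_t|^2dt$
and $\sup_t\Lambda_t$ have moments of all orders, and the following holds. If
$\int_0^T(|\alpha_t|+|\zeta_t|^2)dt$ has moments of all orders, then
\begin{align}
\E\Big(g'(x_T)y_T+\int_0^Th_x(t,x_t,\mu_t)y_t\,dt\Big)
&=\E\int_0^T\big(p_t\alpha_t+\ip{q_t}{\zeta_t}\big)dt,\label{duality}\\
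\E\Big(Ry_T^2+R\int_0^Ty_t^2\,dt\Big)
&\le\E\int_0^T\Lambda_t\big(\alpha_t^2+|\zeta_t|^2\big)dt.\label{weight}
\end{align}
\end{lem}

Since $|\ip{\bar\sigma_t}{\eta_t}|\le(1+|x_t|)\sup_{\Gamma_t}|\ip\gamma{\eta_t}|$, the
Cauchy--Schwarz inequality gives a constant $C$ such that, for all $\eta$,
\begin{align}\label{width}
\E\int_0^T|p_t\ip{\bar\sigma_t}{\eta_t}|\,dt\le C[\eta].
\end{align}

\subsection{A second order inequality}
We vary the control by moving mass within its support. Put
\begin{align*}
\beta_t(u)&=b(t,x_t,u)+\ip{\sigma(t,x_t,u)}{\Theta_t},\\
G_t(u)&=a_t(u)p_t+\ip{\psi_t(u)}{q_t}+h_x(t,x_t,u).
\end{align*}
Call a bounded predictable field $f_t(u)$ \emph{admissible} if $f_t$ is orthogonal to
$1$, $\beta_t$ and $G_t$ in $L^2(\mu_t)$. Let $\tilde\sigma_t(\cdot)$ be the residual
of $\sigma(t,x_t,\cdot)$ after least squares regression on these three functions. Let
$\Pi_t$ be the orthogonal projection on the closure of the range of
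\begin{align*}
\mathcal C_t=\int_U\tilde\sigma_t(u)\otimes\tilde\sigma_t(u)\,\mu_t(du).
\end{align*}
These objects are predictable. The covariance operator of $\sigma(t,x_t,\cdot)$ is the
sum of $\mathcal C_t$ and an operator of rank at most two. Hence
\begin{align}\label{rank}
\operatorname{rank}\Pi_t\ge N_t-2,\qquad
\Pi_tH\subset\overline{\operatorname{span}}\,\Gamma_t.
\end{align}

We also vary the noise and the market price of risk. Let $A$ be a bounded predictable
process of skew-adjoint operators on $H$. By L\'evy's theorem,
$B^\eps=\int_0^\cdot e^{\eps A_t}dB_t$ is again a cylindrical $\mathcal F_t$-Brownian
motion. Let $\Theta^\eps$, $|\eps|\le1$, satisfy (A.2) uniformly in $\eps$, and suppose
that
\begin{align}\label{expand}
\Theta^\eps=\Theta+\eps\eta+\tfrac12\eps^2\eta'+O(|\eps|^3),
\end{align}
where $\eta$ and $\eta'$ belong to, and the remainder is measured in,
$L^k(dt\otimes\P;H)$ for every $k<\infty$. For admissible $f$ and small $\eps$, let
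$J^\eps$ be the cost of the control $(1+\eps f)\mu$ when $(B,\Theta)$ is replaced by
$(B^\eps,\Theta^\eps)$ in \eqref{state}. Define
\begin{align}\label{Q}
\mathcal Q(z)=\E\int_0^T\Big\{&\Lambda\big(\ip{\bar\sigma}\eta^2+|z-A\bar\sigma|^2\big)
+\ip{\bar\psi}{p\eta+Aq}^2\notag\\
&+p\ip{\bar\sigma}{\eta'}+2p\ip z\eta+\ip{Aq}{2z-A\bar\sigma}\Big\}dt .
\end{align}

\begin{pro}\label{second}
(i) If $f$ is admissible and $z^f_t=\sigma(t,x_t,f_t\mu_t)$, then
\begin{align*}
J^\eps+J^{-\eps}-2J(\mu)\le\eps^2\mathcal Q(z^f)+O(|\eps|^3).
\end{align*}
(ii) If $z$ is predictable, $\Pi z=z$ and $\E\int_0^T\Lambda|z|^2dt<\infty$, then
$\mathcal Q(z^{f^k})\to\mathcal Q(z)$ for some sequence of admissible $f^k$.
\end{pro}

\subsection{The finite support theorem}
We now assume the following.
\begin{itemize}
\item[(A.4)] $\upsilon,\phi,\chi,\psi$ are deterministic and
\begin{align}\label{theta}
\Theta_t=\bar\Theta_t+\sum_is_i\int_0^tL(t,r)e_i\,dW_r^i,\qquad W^i=\ip{w_i}B .
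\end{align}
Here $\bar\Theta$ is deterministic and bounded, $(e_i)$ and $(w_i)$ are orthonormal
sequences in $H$, $s_i>0$ and $\sum s_i^2<\infty$. The operators $L(t,r)$ are
deterministic, strongly continuous in $(t,r)$ and of norm at most $K$.
\item[(A.5)] For all $0\le r\le t\le T$,
\begin{itemize}
\item[(i)] $\sum_i\ip\gamma{L(t,r)e_i}^2\ge|\gamma|^2/K$ for $\gamma$ in the span of
$\Gamma_t$;
\item[(ii)] $\sum_is_i^{-2}\ip\gamma{w_i}^2\le K$ for $\gamma\in\Gamma_t$.
\end{itemize}
Moreover, the following width condition holds:
\begin{itemize}
\item[(iii)] $\sup_m[\Upsilon^m]<\infty$, where
$\Upsilon^m_t=\sum_{i\le m}s_i^{-1}\int_0^tL(t,r)e_i\,dW^i_r$.
\end{itemize}
\end{itemize}
Condition (i) says that $\Theta$ fluctuates in every direction available to the
controller. Conditions (ii) and (iii) limit how fast the $s_i$ may decrease. In
particular, the noise in \eqref{theta} must stay bounded on $\Gamma_t$ when each $s_i$
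is replaced by $1/s_i$. Section 5 gives simple sufficient conditions.

The next lemma is a standard fact. It is what allows us to rotate $B$.

\begin{lem}\label{law}
Under (A.4), the value $V$ is the same for every choice of the filtered probability
space and of $B$.
\end{lem}

\begin{theo}\label{gauss}
Assume (A.1)--(A.5). Then every optimal relaxed control satisfies
\begin{align*}
N_t<\infty\quad\text{a.e.\ on }\{p_t\ne0\}.
\end{align*}
\end{theo}

Some restriction such as $p_t\neq0$ is needed, since every control is optimal for a
constant cost. In the following family, (A.5) is necessary as well as sufficient.

\begin{ex}\label{cube}
Let $(e_i)$ be an orthonormal basis and $(c_i)\in\ell^2$ with $c_i>0$. Take
$U=\{-1,1\}^{\mathbb N}$, $\psi(u)=\sum c_iu_ie_i$, $b=\chi=h=0$, $g=-\log$ and
$\Theta_t=\sum s_i\ip{e_i}{B_t}e_i$. Then (A.5) holds, for some $K$, if and only if
$\sum c_i/s_i<\infty$. If the series diverges, optimal controls exist and all of them
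have $N_t=\infty$ a.e.
\end{ex}

\section{Finite support for almost every market price of risk}
We return to random coefficients, and replace (A.4) and (A.5) by a condition on the
volatilities alone.
\begin{itemize}
\item[(A.6)] There is $D\in[1,2)$ such that, for all $(t,\omega)$ and $0<r\le K$, the
set $\Gamma_t$ can be covered by $(K/r)^D$ or fewer balls of radius $r$.
\end{itemize}
For large $K$, this holds if $U$ is an interval and $\chi,\psi$ are uniformly H\"older
continuous in $u$ with exponent greater than $1/2$.

Let $\mathcal X$ be the Banach space of bounded predictable $H$-valued processes, with
the essential supremum norm $\|\cdot\|$. A Borel set $\mathcal G\subset\mathcal X$ is
\emph{prevalent} if there is a Radon probability measure $\pi$ on $\mathcal X$ with
$\pi\{\eta:\theta+\eta\in\mathcal G\}=1$ for every $\theta\in\mathcal X$. Prevalent
sets are dense, and in finite dimensions they are the sets of full Lebesgue measure
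\cite{hsy}.

Fix $\delta\in(1/2,1/D)$. Let $\xi_1,\xi_2,\dots$ be independent standard normal
variables on a separate probability space, with expectation $\mathbf E$.

\begin{lem}\label{frame}
Under (A.6) there are $e^1,e^2,\ldots\in\mathcal X$ such that the nonzero vectors
among the $e^i_t$ form an orthonormal basis of
$\overline{\operatorname{span}}\,\Gamma_t$, and
\begin{align*}
\sup_m\mathbf E\Big(\Big[\sum_{i\le m}i^\delta\xi_ie^i\Big]^2\Big)<\infty .
\end{align*}
\end{lem}

Let $V(\theta)$ be the value when $\Theta$ is replaced by $\Theta+\theta$, and put
\begin{align*}
\Delta_m(\theta)=\limsup_{k\to\infty}k^2\sum_{i\le m}
\big(V(\theta+e^i/k)+V(\theta-e^i/k)-2V(\theta)\big).
\end{align*}
We write $C_\theta$ for a bound of the form $Ce^{C\|\theta\|}$, with $C$ independent of
$\theta$, of $m$ and of the control.

\begin{lem}\label{value}
For $\theta,\eta\in\mathcal X$ with $\|\eta\|\le1$,
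\begin{align*}
|V(\theta+\eta)-V(\theta)|\le C_\theta[\eta],\qquad
V(\theta+\eta)+V(\theta-\eta)-2V(\theta)\le C_\theta\|\eta\|^2 .
\end{align*}
Moreover $\Delta_m(\theta)\le C_\theta$, and every optimal control for $\Theta+\theta$
satisfies
\begin{align}\label{laplace}
\E\int_0^T\frac{p_t^2}{\Lambda_t}\sum_{i\le m}|\Pi_te^i_t|^2dt
\le C_\theta-\Delta_m(\theta).
\end{align}
\end{lem}

\begin{theo}\label{generic}
Assume (A.1)--(A.3) and (A.6), and let $\pi$ be the law of
$\sum_ii^{-\delta}\xi_ie^i$ in $\mathcal X$. There is a Borel function
$\ell:\mathcal X\to[0,\infty]$ such that, for every $\theta\in\mathcal X$, we have
$\int\ell(\theta+\eta)\pi(d\eta)\le C_\theta$, and every optimal relaxed control for
$\Theta+\theta$ satisfies
\begin{align*}
\E\Big(\Big(\int_0^Tp_t^2N_t\,dt\Big)^{1/2}\Big)\le\ell(\theta),
\end{align*}
with the convention $0\cdot\infty=0$. In particular, for $\theta$ in the prevalent set
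$\mathcal G=\{\ell<\infty\}$, every optimal control has $N_t<\infty$ a.e.\ on
$\{p_t\neq0\}$.
\end{theo}

The theorem fails for $D=2$.

\begin{ex}\label{isotonic}
Take $U=[0,1]$, $H=L^2[0,1]$, $\psi(u)=1_{[u,1]}$, $b=\chi=h=\Theta=0$ and $g=-\log$.
The covering bound in (A.6) holds with $D=2$, and $p$ never vanishes. Every prevalent
set contains a $\theta$ for which the optimal control has $N_t=\infty$ on a set of
positive measure.
\end{ex}

\section{Optimal bond portfolios}
Consider a Heath--Jarrow--Morton model with times to maturity in $U=[0,T^*]$. It is
specified by the initial forward curve, the predictable $H$-valued forward rate
volatility $\varsigma_t(u)$, and the market price of risk $\Theta$. Our sign convention
for $\Theta$ is opposite to that of \cite{ad}. We assume that
\begin{align}\label{length}
\int_0^{T^*}|\varsigma_t(u)|\,du\le K,
\end{align}
that $\Theta$ satisfies (A.2), and that $\mathcal E(-\int\ip\Theta{dB})$ is a
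martingale. The conditions on $\Theta$ are preserved by bounded perturbations. They
hold for \eqref{theta}, by Fernique's theorem and Novikov's criterion on short
intervals.

The bond volatility is $v_t(u)=-\int_0^u\varsigma_t(u')du'$, and a fully invested
portfolio without short positions has wealth \eqref{wealth}, with $X_0>0$. Let the
horizon satisfy $T\le T^*$, and let $x_t$ be $X_t$ divided by the price of the bond
maturing at $T$. Then $x_T=X_T$. By It\^o's formula, $x$ solves \eqref{state} with
$\upsilon=\chi=0$ and
\begin{align*}
\psi_t(u)=v_t(u)-v_t(T-t),\qquad\phi_t(u)=-\ip{\psi_t(u)}{v_t(T-t)} .
\end{align*}
The short rate, whose drift depends on $\Theta$, has dropped out. Changing $\Theta$ in
\eqref{state} therefore amounts to passing to another arbitrage-free model with the same
initial curve and volatility process. By \eqref{length}, $\Gamma_t$ is a curve of
bounded length. So (A.6) always holds, with $D=1$ and a larger $K$.

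We take $h=0$ and one of two terminal costs:
\begin{itemize}
\item[(U)] $g$ satisfies (A.3) on $(0,\infty)$ and $g'<0$;
\item[(MV)] $g(x)=\frac12(x-\bar x)^2$ with $\bar x>0$.
\end{itemize}
Case (U) contains logarithmic, power and exponential utility, as well as non-concave
utilities. Case (MV) is the mean variance criterion of \cite{ad}.

\begin{lem}\label{bondlem}
If $g$ is convex, an optimal portfolio exists. In both cases (U) and (MV), every
optimal portfolio satisfies $v_t(\mu_t)=v_t(T-t)$ a.e.\ on $\{p_t=0\}$.
\end{lem}

\begin{theo}\label{bonds}
Let the cost be of type (U) or (MV). Suppose either that $\varsigma$ is deterministic
and (A.4)--(A.5) hold, or that the market price of risk is $\Theta+\theta$ with
$\theta$ in the prevalent set $\mathcal G$ of Theorem \ref{generic}. Then every optimal
portfolio $\mu$ has the same wealth process as a portfolio that holds finitely many
bonds for a.e.\ $(t,\omega)$. If $\nu\mapsto v_t(\nu)$ is injective on probability
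measures, then $\mu_t$ itself is finitely supported a.e.
\end{theo}

\begin{proof}
On $\{p_t\ne0\}$ we have $N_t<\infty$ by Theorem \ref{gauss} or Theorem \ref{generic},
and we reduce $\mu_t$ as in Section 2. On $\{p_t=0\}$ we use $\delta_{T-t}$, by Lemma
\ref{bondlem}. Neither step changes $v_t(\mu_t)$.
\end{proof}

\subsection{Mean reverting risk premia}
Let $\bar T=T+T^*$ and $\varsigma\in L^2([0,\bar T];H)$, and take
$\varsigma_t(u)=\varsigma(u)$ or $\varsigma_t(u)=\varsigma(t+u)$. Let $\lambda_i^2$ be
the positive eigenvalues of $\int_0^{\bar T}\varsigma\otimes\varsigma$, with orthonormal
eigenvectors $e_i$. Thus $B^i=\ip{e_i}B$ drives the $i$th principal component of the
forward curve, and $\lambda_i>0$ is its volatility. Let $\Theta=\sum\Theta^ie_i$, where
\begin{align}\label{ou}
d\Theta^i_t=k_i(m_i-\Theta^i_t)\,dt
+s_i\Big(\rho_i\,dB^i_t+\sqrt{1-\rho_i^2}\,d\tilde B^i_t\Big).
\end{align}
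Here $\tilde B^i=\ip{\tilde e_i}B$, with $(\tilde e_i)$ orthonormal and orthogonal to
every $e_j$. We assume $0\le k_i\le K$, $|\rho_i|\le1$ and $s_i>0$, and that $(m_i)$,
$(\Theta_0^i)$ and $(s_i)$ are deterministic sequences in $\ell^2$.

\begin{cor}\label{oucor}
If $\inf_is_i/\lambda_i>0$, then (A.4)--(A.5) hold, and so does the conclusion of
Theorem \ref{bonds}.
\end{cor}

In words, it suffices that the volatility of each risk premium be at least a fixed
fraction of the volatility of the factor it prices. The correlations $\rho_i$ are
arbitrary.

\subsection{Kennedy's model}
Let $H$ contain $L^2[0,\bar T]$ and take $\varsigma_t(u)=1_{[0,t+u]}$, so that forward
rates are driven by a Brownian sheet.

\begin{cor}\label{sheet}
Let $\Theta$ be given by \eqref{ou}, with $s_i$ comparable to $i^{-\delta}$ for some
$1/2<\delta<3/2$. For every cost of type (U) or (MV), every optimal portfolio consists
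of finitely many bonds for a.e.\ $(t,\omega)$. On the other hand, for each $t>0$,
almost surely no finite signed measure $\nu$ satisfies $v_t(\nu)=\Theta_t$.
\end{cor}

The equation $v_t(\nu)=\Theta_t$ describes the exposure that a logarithmic investor
would choose if every exposure were available. So in this market the ideal position is
not given by any measure, while the best long-only position is a finite one.

\section{Proofs and technical results}
Below, $C$ is a constant whose value may change, and $\|\cdot\|_k$ is the norm of
$L^k(\P)$. We start with a standard estimate. If
$dy=(ay+\alpha)dt+\ip{cy+\zeta}{dB}$ with $|c|\le K$, then for $k\ge2$
\begin{align}\label{est}
\big\|\sup_t|y_t|\big\|_k\le C\big\|e^{\int_0^T|a|dt}\big\|_{4k}^2
\Big\||y_0|+\int_0^T|\alpha|\,dt+\Big(\int_0^T|\zeta|^2dt\Big)^{1/2}\Big\|_{4k}.
\end{align}
Indeed, $e^{-\int a}y$ solves a linear equation with bounded coefficients, to which the
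Burkholder--Davis--Gundy and Gronwall inequalities apply in $L^{2k}$. Two applications
of H\"older's inequality then give \eqref{est}. Applied to $x$, and also to $1/x$ when
$O=(0,\infty)$, it bounds all moments of $R$ uniformly in the control.

\begin{proof}[Proof of Lemma \ref{dual}]
Let $d\Phi=\Phi\,(a(\mu)dt+\ip{\bar\psi}{dB})$ with $\Phi_0=1$. By \eqref{est},
$\sup\Phi$ and $\sup\Phi^{-1}$ have all moments. Define $p$ by
\begin{align}\label{pformula}
\Phi_tp_t+\int_0^t\Phi_rh_x\,dr
=\E\Big(\Phi_Tg'(x_T)+\int_0^T\Phi_rh_x\,dr\,\Big|\,\mathcal F_t\Big),
\end{align}
where $h_x=h_x(r,x_r,\mu_r)$. Let $Z$ be the integrand against $B$ in the
Kunita--Watanabe decomposition of this martingale, and put $q=Z/\Phi-p\bar\psi$.
It\^o's formula gives \eqref{adjoint}, and the inequalities of Doob and
Burkholder--Davis--Gundy give the moments. The drift of $py$ is
$p\alpha+\ip q\zeta-h_xy$, and its local martingale part has an integrable supremum.
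This proves \eqref{duality}.

For \eqref{weight}, put
\begin{align*}
I_t=\int_0^t\big(2|a_r(\mu_r)|+6K^2+1\big)dr,\quad
M_t=\E\big(R^2e^{2I_T}\,|\,\mathcal F_t\big),\quad
\Lambda^0_t=e^{-I_t}\sqrt{M_t}.
\end{align*}
Then $\Lambda^0_t\ge\E(R|\mathcal F_t)\ge1$, and $\sup\Lambda^0$ has all moments. Let
$M_-m$ be the integrand of $M$ against $B$. By It\^o's formula and concavity,
$d\sqrt M$ equals $dM/(2\sqrt{M_-})-\frac18\sqrt M|m|^2dt$ minus the differential of a
nondecreasing process. With $\hat\zeta=\bar\psi y+\zeta$, the finite variation part of
$d(\Lambda^0y^2)$ is therefore at most
\begin{align*}
\Lambda^0\Big(-(6K^2+1)y^2+2\alpha y+|\hat\zeta|^2+y\ip m{\hat\zeta}
-\tfrac18|m|^2y^2\Big)dt .
\end{align*}
The last two terms in the bracket sum to at most $2|\hat\zeta|^2$. Also
$3|\hat\zeta|^2\le6K^2y^2+6|\zeta|^2$ and $2\alpha y\le\alpha^2+y^2$. So the bracket is
at most $\alpha^2+6|\zeta|^2$. Localization and Fatou's lemma give, for each $t$,
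\begin{align*}
\E(Ry_t^2)\le\E(\Lambda^0_ty_t^2)\le\E\int_0^T\Lambda^0(\alpha^2+6|\zeta|^2)\,dr .
\end{align*}
We take $\Lambda=6(1+T)\Lambda^0_-$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{second}]
(i) Write $\nu=f\mu$, $\mu^\eps=\mu+\eps\nu$ and $z=z^f$, and let $x^\eps$ be the
perturbed state. Its diffusion coefficient with respect to $B$ is
$e^{-\eps A}\sigma(t,x^\eps,\mu^\eps)$. Let $y$ solve \eqref{lin} with sources
\begin{align*}
\alpha=\ip{\bar\sigma}\eta,\qquad\zeta=z-A\bar\sigma,
\end{align*}
and let $\hat y$ solve \eqref{lin} with sources
\begin{align*}
\hat\alpha&=a(\nu)y+\ip{\bar\psi y+z}\eta+\tfrac12\ip{\bar\sigma}{\eta'},\\
\hat\zeta&=\psi(\nu)y-A(\bar\psi y+z)+\tfrac12A^2\bar\sigma .
\end{align*}
Insert $x+\eps y+\eps^2\hat y$ in the equation for $x^\eps$. The coefficients are affine
in the state and in the measure, and $\beta(\nu)=0$, so the terms of order $0$, $1$ and
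$2$ in $\eps$ cancel. Hence $x^\eps-x-\eps y-\eps^2\hat y$ solves a linear equation with
coefficients $\phi(\mu^\eps)+\ip{\psi(\mu^\eps)}{\Theta^\eps}$ and
$e^{-\eps A}\psi(\mu^\eps)$, whose sources are $O(|\eps|^3)$ in the norms of
\eqref{est}. Thus, for every $k$,
\begin{align}\label{rem}
\big\|\sup_t|x^\eps_t-x_t-\eps y_t-\eps^2\hat y_t|\big\|_k=O(|\eps|^3).
\end{align}

Since $\varrho$ is convex, $|g''|$ and $|h_{xx}|$ are at most
$K\max(\varrho(x_t),\varrho(x^\eps_t))^K$ between $x_t$ and $x^\eps_t$. Since
$|\varrho'|\le\varrho^2$, this bound exceeds $R-1$ by at most a term that is
$O(|\eps|)$ in every $L^k$. Taylor's formula and \eqref{rem} now give
\begin{align*}
J^\eps+J^{-\eps}-2J(\mu)\le{}&2\eps^2\E\Big(g'(x_T)\hat y_T
+\int_0^T\big(h_x(\mu)\hat y+h_x(\nu)y\big)dt\Big)\\
&+\eps^2\E\Big((R-1)\Big(y_T^2+\int_0^Ty^2dt\Big)\Big)+O(|\eps|^3),
\end{align*}
where $h_x$ is evaluated at $(t,x_t)$. By \eqref{duality} and $A^*=-A$, the first term
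on the right is $\eps^2$ times
\begin{align*}
\E\int_0^T\Big(2G(\nu)y+2y\ip{\bar\psi}{p\eta+Aq}+p\ip{\bar\sigma}{\eta'}
+2p\ip z\eta+\ip{Aq}{2z-A\bar\sigma}\Big)dt .
\end{align*}
Here $G(\nu)=0$, and
$2y\ip{\bar\psi}{p\eta+Aq}\le y^2+\ip{\bar\psi}{p\eta+Aq}^2$. Applying \eqref{weight} to
the terms in $y^2$ proves (i).

(ii) Let $E_k=\{|z_t|+\sup_u|\tilde\sigma_t(u)|\le k\}$ and
\begin{align*}
f^k_t(u)=1_{E_k}\ip{\tilde\sigma_t(u)}{(\mathcal C_t+1/k)^{-1}z_t}.
\end{align*}
This field is admissible, and $z^{f^k}=1_{E_k}\mathcal C(\mathcal C+1/k)^{-1}z$. Hence
$|z^{f^k}|\le|z|$ and $z^{f^k}\to\Pi z=z$ pointwise. Dominated convergence gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{law}]
Let $V^0$ be the infimum over controls that are predictable for the filtration of $B$.
It does not depend on the probability space, so it suffices to show $J(\mu)\ge V^0$ for
every control $\mu$.

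On each interval of a uniform time grid other than the first, replace $\mu$ by its
average over the preceding interval, and use a fixed measure on the first. As the mesh
tends to zero, these controls converge weakly to $\mu_t$ a.e. Their costs converge to
$J(\mu)$ by \eqref{est} and dominated convergence. So we may assume that $\mu$ equals an
$\mathcal F_{t_j}$-measurable value $m_j$ on $(t_j,t_{j+1}]$.

The increments of $B$ after $t_j$ are independent of $\mathcal F_{t_j}$. Therefore the
conditional law of $m_j$ given $(B,m_0,\dots,m_{j-1})$ depends on $B$ only through its
path up to $t_j$. Hence the joint law of $(B,\mu)$, which determines the cost, can be
realized with each $m_j$ a function of that path and of uniform variables independent of
$B$. Conditioning on the uniform variables gives $J(\mu)\ge V^0$.
\end{proof}

For the proof of Theorem \ref{gauss} we need one more lemma. Fix an orthonormal basis
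of $H$, and let $P_j$ be the projection on its first $j$ vectors.

\begin{lem}\label{decouple}
Let $S$ be a predictable set, and let $n^j$ be predictable $H$-valued processes with
$|n^j|=1_S$ and $P_jn^j=0$. Let $l:[0,t]\to H$ be bounded and deterministic, and put
$Y^j=\int_0^tl(r)\ip{n^j_r}{dB_r}$. Then $\|(I-P_j)Y^j\|_4\to0$. If $\Xi$ is an
$\mathcal F_t$-measurable random operator whose norm is square integrable, then
\begin{align*}
\E\ip{\Xi Y^j}{Y^j}\longrightarrow\E\int_0^t1_S(r)\ip{\Xi l(r)}{l(r)}\,dr .
\end{align*}
\end{lem}

\begin{proof}
Uniformly in $j$ we have $\|Y^j\|_4\le C$ and
$\|(I-P_k)Y^j\|_4^2\le C\int_0^t|(I-P_k)l|^2dr$. This proves the first claim, and it
reduces the second to finitely many coordinates. So let $l_1,l_2$ be bounded real
functions, let $Y_{1},Y_{2}$ be their indefinite integrals against $\ip{n^j}{dB}$, and
let $\xi\in L^2(\mathcal F_t)$ have Kunita--Watanabe integrand $Z$. By It\^o's formula,
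\begin{align*}
\E\Big(\xi\Big(Y_1(t)Y_2(t)-\int_0^t1_Sl_1l_2\,dr\Big)\Big)
=\E\int_0^t(l_1Y_2+l_2Y_1)\ip{n^j}Z\,dr .
\end{align*}
The right side is at most $C(\E\int_0^t|(I-P_j)Z|^2dr)^{1/2}$ in absolute value, and
this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Let $\mu$ be optimal and let $S=\{(t,\omega):N_t=\infty\}$. Put $l_i(t,r)=L(t,r)e_i$,
and let $\Sigma$ be the Hilbert--Schmidt operator $\sum_is_i\ip{w_i}\cdot e_i$. Then
$\Theta_t=\bar\Theta_t+\int_0^tL(t,r)\Sigma\,dB_r$.

\medskip\noindent\emph{Step 1. The rotation.} Fix $i$ and $j$, and put $\kappa=w_i/s_i$,
so that $\Sigma\kappa=e_i$. By \eqref{rank}, $\Pi_t$ has infinite rank on $S$. Hence
there is a predictable process $n=n^j$ with
\begin{align*}
|n|=1_S,\qquad\Pi n=n,\qquad P_jn=0,\qquad n\perp\kappa,\bar\sigma,\bar\psi,q .
\end{align*}
To construct it, project the basis vectors on the subspace defined by these linear
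conditions, and normalize the first nonzero result. Define
\begin{align*}
A=\ip n\cdot\kappa-\ip\kappa\cdot n .
\end{align*}
This process is bounded and skew-adjoint, and
\begin{align}\label{Aprop}
A\bar\sigma=-\ip\kappa{\bar\sigma}n,\qquad Aq=-\ip\kappa qn,\qquad
A^2=-1_S\,\kappa\otimes\kappa-|\kappa|^2n\otimes n .
\end{align}
Let $\Theta^\eps$ be given by \eqref{theta} with $B^\eps$ in place of $B$. It has the
law of $\Theta$, and \eqref{expand} holds with
\begin{align*}
\eta_t=\int_0^tL(t,r)\Sigma A_r\,dB_r,\qquad
\eta'_t=\int_0^tL(t,r)\Sigma A_r^2\,dB_r .
\end{align*}
Lemma \ref{law} gives $J^{\pm\eps}\ge V=J(\mu)$. By Proposition \ref{second},
$\mathcal Q(z)\ge0$ for every $z$ as in part (ii) of that proposition.

\medskip\noindent\emph{Step 2. The choice of $z$.} Take
\begin{align*}
z=\tfrac12A\bar\sigma-\frac p\Lambda(\Pi-n\otimes n)\eta .
\end{align*}
This is allowed, because $A\bar\sigma$ is a multiple of $n$ and so lies in the range of
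$\Pi$. The vectors $2z-A\bar\sigma$ and $\bar\psi$ are orthogonal to $n$, hence to $Aq$.
All terms containing $q$ therefore disappear from \eqref{Q}. With
\begin{align*}
\Xi=\Lambda\,\bar\sigma\otimes\bar\sigma+p^2\,\bar\psi\otimes\bar\psi
-\frac{p^2}\Lambda\Pi,
\end{align*}
what remains is
\begin{align}\label{step2}
0\le\E\int_0^T\Big\{&\ip{\Xi\eta}\eta+\tfrac14\Lambda1_S\ip\kappa{\bar\sigma}^2
+p\ip{\bar\sigma}{\eta'}\notag\\
&+\frac{p^2}\Lambda\ip n\eta^2-p\ip\kappa{\bar\sigma}\ip n\eta\Big\}dt .
\end{align}

\medskip\noindent\emph{Step 3. The limit $j\to\infty$.} Since $\Sigma$ is compact and
$P_jn^j=0$, we have $|\Sigma n^j|\to0$ uniformly. By the definition of $A$ and
\eqref{Aprop}, in $L^4(\P)$ and uniformly in $t$,
\begin{gather*}
\eta_t-\int_0^tl_i(t,r)\ip{n^j_r}{dB_r}\to0,\\
\eta'_t\to-\Psi^i_t,\qquad\text{where}\quad
\Psi^i_t=s_i^{-1}\int_0^t1_S(r)\,l_i(t,r)\,dW^i_r .
\end{gather*}
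Apply Lemma \ref{decouple} for each $t$, and then dominated convergence in $t$. The
second line of \eqref{step2} tends to zero, since $|\ip n\eta|\le|(I-P_j)\eta|$. After
bounding $1_S$ by $1$ in the positive terms, we obtain
\begin{align}\label{step3}
\E\int_0^T\frac{p_t^2}{\Lambda_t}\int_0^t1_S(r)&|\Pi_tl_i(t,r)|^2dr\,dt\notag\\
\le{}&\E\int_0^T\!\!\int_0^t\Big(\Lambda_t\ip{\bar\sigma_t}{l_i(t,r)}^2
+p_t^2\ip{\bar\psi_t}{l_i(t,r)}^2\Big)dr\,dt\notag\\
&+\E\int_0^T\frac{\Lambda_t\ip{w_i}{\bar\sigma_t}^2}{4s_i^2}\,dt
-\E\int_0^Tp_t\ip{\bar\sigma_t}{\Psi^i_t}\,dt .
\end{align}

\medskip\noindent\emph{Step 4. Summation over $i$.} Sum \eqref{step3} over $i\le m$. The
first term on the right stays bounded, by Bessel's inequality and the bound on $L$. So
does the second, because (A.5)(ii) and the triangle inequality give
$\sum_is_i^{-2}\ip{w_i}{\bar\sigma_t}^2\le K(1+|x_t|)^2$.

For the third term, note that $B'=\int(2\cdot1_S-1)dB$ is a cylindrical Brownian motion
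and that $\int1_S\,dB=(B+B')/2$. Thus $\sum_{i\le m}\Psi^i$ is the average of two
processes with the law of $\Upsilon^m$. As $\Gamma_t$ is deterministic, it follows that
$[\sum_{i\le m}\Psi^i]\le[\Upsilon^m]$. The third term therefore stays bounded, by
\eqref{width} and (A.5)(iii).

On the left, apply (A.5)(i) to an orthonormal basis of $\Pi_tH$. This gives
$\sum_i|\Pi_tl_i(t,r)|^2\ge K^{-1}\operatorname{rank}\Pi_t$. Letting $m\to\infty$, we
conclude that
\begin{align*}
\E\int_0^T\frac{p_t^2}{\Lambda_t}\Big(\int_0^t1_S(r)\,dr\Big)
\operatorname{rank}\Pi_t\,dt<\infty .
\end{align*}
On $S$ the rank is infinite, and $\int_0^t1_S(r)dr>0$ a.e.\ on $S$. Hence $p_t=0$ a.e.\
on $S$.
\end{proof}

\begin{proof}[Proof for Example \ref{cube}]
Here $L=I$, $w_i=e_i$ and
$\sup_{\Gamma_t}|\ip\gamma{\Upsilon^m_t}|=\sum_{i\le m}(c_i/s_i)|W^i_t|$. So (A.5)(iii)
is equivalent to $\sum c_i/s_i<\infty$, which also implies (ii), while (i) always holds.
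The cost is
\begin{align}\label{log}
J(\mu)=-\log x_0+\tfrac12\E\int_0^T\big(|\psi(\mu_t)-\Theta_t|^2-|\Theta_t|^2\big)dt .
\end{align}
So $\mu$ is optimal if and only if, a.e., each mean $\int u_i\,\mu_t(du)$ equals
$s_iW^i_t/c_i$ truncated to $[-1,1]$. A product measure achieves this. Suppose that
$\sum c_i/s_i=\infty$ and $t>0$. By the Borel--Cantelli lemma, almost surely infinitely
many of these means lie in $(-1,1)$, and they are distinct. If $N_t$ were finite,
finitely many coordinates would separate the points of $\operatorname{supp}\mu_t$. The
support would then be finite, and the means would take only finitely many values.
\end{proof}

\begin{proof}[Proof of Lemma \ref{frame}]
Evaluating $\chi$ and $\psi$ on a countable dense subset of $U$ gives a predictable
sequence that is dense in $\Gamma_t$. Let $\gamma^1$ be its first term. Given
$\gamma^1,\dots,\gamma^k$, let $r_k$ be the largest distance from a point of $\Gamma_t$
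to this set, and let $\gamma^{k+1}$ be the first term at distance at least $r_k/2$ from
it. The points $\gamma^1,\dots,\gamma^{k+1}$ are $r_k/2$-separated. So (A.6), with
radius $r_k/5$, gives $r_k\le5Kk^{-1/D}$.

Apply the Gram--Schmidt procedure to $(\gamma^k)$, setting $e^k=0$ when $\gamma^k$
depends linearly on its predecessors. Then $\sum_{i>k}\ip{e^i}\gamma^2\le r_k^2$ for
$\gamma\in\Gamma_t$. Summing over dyadic blocks, we get for
$\gamma,\gamma'\in\Gamma_t\cup\{0\}$
\begin{align*}
\sum_ii^{2\delta}\ip{e^i}{\gamma-\gamma'}^2
\le C\sum_{j\ge0}4^{j\delta}\min\big(|\gamma-\gamma'|^2,4^{-j/D}\big)
\le C|\gamma-\gamma'|^{2(1-\delta D)} .
\end{align*}
Since $\delta D<1$, the Gaussian process
$\gamma\mapsto\sum_{i\le m}i^\delta\xi_i\ip{e^i}\gamma$ has bounded diameter and
polynomial covering numbers $\mathcal N(r)$ in its canonical metric, uniformly in
$(m,t,\omega)$. Dudley's inequality \cite{dudley} bounds the $L^2$ norm of the supremum
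of its absolute value by $C\int\sqrt{\log2\mathcal N(r)}\,dr$, the integral running from
$0$ to the diameter. This is uniformly finite. Integration in $(t,\omega)$ finishes the
proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{value}]
Replacing $\Theta$ by $\Theta+\theta$ changes $|a|$ by at most $K\|\theta\|$. Hence, by
\eqref{est}, each moment in Lemma \ref{dual} and the constant in \eqref{width} are at
most $C_\theta$, uniformly in the control. The same holds for the remainder constant in
Proposition \ref{second} when $f=0$, $A=0$ and $\Theta^\eps=\Theta+\theta+\eps\eta$ with
$\|\eta\|\le1$.

In that case \eqref{rem} and \eqref{duality} show that the derivative of $J^\eps$ at
zero is $\E\int p\ip{\bar\sigma}\eta dt$. We integrate this along the segment from
$\theta$ to $\theta+\eta$, use \eqref{width} and take infima over controls. This gives
the first inequality.

Next, for every control $\mu$ and $|\eps|\le1$, Proposition \ref{second} gives
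\begin{align*}
V(\theta+\eps\eta)+V(\theta-\eps\eta)-2J(\mu)
\le\eps^2\E\int_0^T\big(\Lambda\ip{\bar\sigma}\eta^2+p^2\ip{\bar\psi}\eta^2\big)dt
+C_\theta|\eps|^3 .
\end{align*}
The integral is at most $C_\theta$. By Bessel's inequality, so is its sum over
$\eta=e^1,\dots,e^m$. Letting $J(\mu)\downarrow V(\theta)$ gives the second inequality
and $\Delta_m(\theta)\le C_\theta$.

Finally, let $\mu$ be optimal. For $\eta=e^i$ use both parts of Proposition
\ref{second}, with $z=-p\Pi e^i/\Lambda$. Summing over $i$ gives
\begin{align*}
\Delta_m(\theta)\le\sum_{i\le m}\E\int_0^T\Big(\Lambda\ip{\bar\sigma}{e^i}^2
+p^2\ip{\bar\psi}{e^i}^2-\frac{p^2}\Lambda|\Pi e^i|^2\Big)dt,
\end{align*}
and \eqref{laplace} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
The map $(c_i)\mapsto\sum c_ie^i$ is a contraction from $\ell^2$ to $\mathcal X$, and
$\delta>1/2$. So $\pi$ is a Gaussian Radon measure. With
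$\theta^\xi=\theta+\sum i^{-\delta}\xi_ie^i$, Fernique's theorem shows that each moment
of $C_{\theta^\xi}$ has a bound of the form $C_\theta$.

Fix $m$ and $(\xi_i)_{i>m}$, and let $F(\xi_1,\dots,\xi_m)=V(\theta^\xi)$. By Lemma
\ref{value}, $F$ is locally Lipschitz and locally semiconcave, with constants of at most
exponential growth. Its second distributional derivative in $\xi_i$ is thus a measure
with nonpositive singular part. Almost everywhere, $F$ is differentiable and its
symmetric second difference quotients converge to the density $\partial_i^2F$ of that
measure. Integration by parts against the normal density gives
$\mathbf E\,\partial_i^2F\ge\mathbf E(\xi_i\partial_iF)$. Therefore
\begin{align*}
-\mathbf E\,\Delta_m(\theta^\xi)=-\mathbf E\sum_{i\le m}i^{2\delta}\partial_i^2F
\le-\mathbf E\sum_{i\le m}i^{2\delta}\xi_i\partial_iF .
\end{align*}
The last sum is the derivative of $V$ at $\theta^\xi$ in the direction
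$\sum_{i\le m}i^\delta\xi_ie^i$. By Lemmas \ref{value} and \ref{frame} and the
Cauchy--Schwarz inequality, the right side is at most $C_\theta$, uniformly in $m$.

Let $\ell_0(\theta)=\liminf_m(C_\theta-\Delta_m(\theta))$, with $C_\theta$ as in Lemma
\ref{value}. The terms are nonnegative, and they are Borel functions because $V$ is
continuous. By Fatou's lemma, $\mathbf E\,\ell_0(\theta^\xi)$ has a bound of the form
$C_\theta$. For an optimal control, $\sum_i|\Pi e^i|^2=\operatorname{rank}\Pi$, so
\eqref{laplace} and \eqref{rank} give
$\E\int p^2N\Lambda^{-1}dt\le\ell_0(\theta)+C_\theta$. Since
\begin{align*}
\Big(\int_0^Tp^2N\,dt\Big)^{1/2}\le\sup_t\Lambda_t+\int_0^T\frac{p^2N}\Lambda\,dt,
\end{align*}
we may take $\ell(\theta)=\ell_0(\theta)+C_\theta$ with a larger constant.
\end{proof}

\begin{proof}[Proof for Example \ref{isotonic}]
We have $|\psi(u)-\psi(u')|^2=|u-u'|$ and $p=-1/x$. The vector $\psi(\mu_t)$ is the
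distribution function of $\mu_t$. By \eqref{log}, the optimal one is the projection of
$\theta_t$ on the nondecreasing functions with values in $[0,1]$. By the classical
formula for isotonic regression, this is the derivative of the greatest convex minorant
of a primitive of $\theta_t$, truncated to $[0,1]$.

Let $\pi$ be any Radon probability measure on $\mathcal X$. It is carried by a separable
set, so $\eta_t(\omega)$ has a jointly measurable version $Z$. We regard $Z$ as a random
element of $L^2[0,1]$ under $\pi\otimes T^{-1}dt\otimes\P$. By the theorems of Lebesgue
and Fubini there is $u_0\in(0,1)$ at which $u\mapsto\int_{u_0}^uZ$ is almost surely
differentiable, with derivative $Z_0$. By Egorov's theorem there are a number $c$ and a
concave modulus $\varpi$, positive away from zero, such that on an event of positive
probability $|Z_0-c|\le1/4$ and
\begin{align*}
\Big|\int_{u_0}^uZ-Z_0(u-u_0)\Big|\le|u-u_0|\,\varpi(|u-u_0|),\qquad u\in[0,1].
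\end{align*}
The function $Y(u)=2|u-u_0|\varpi(|u-u_0|)$ is Lipschitz. Let $\theta$ be the constant
process $\frac12-c+Y'$.

On the above event, the primitive of $\theta+Z$ is differentiable at $u_0$, with slope
in $[1/4,3/4]$, and lies strictly above this tangent at all other points. Its convex
minorant is then differentiable at $u_0$ with the same slope. It is not affine near
$u_0$, because the endpoints of a maximal interval on which it is affine are contact
points. So its derivative takes infinitely many values in $(0,1)$, and $N_t=\infty$. By
Fubini's theorem, $\theta+\eta$ has the stated property for a set of $\eta$ of positive
$\pi$-measure. Since $\pi$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bondlem}]
Put $\tilde B=B+\int(\Theta_t-v_t(T-t))dt$ and $Z=x\psi(\mu)$, so that
$x=x_0+\int\ip Z{d\tilde B}$. A convex combination $x=\sum c_kx^k$ of state processes is
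the state process of the portfolio $\sum c_kx^k\mu^k/x$. Hence the attainable $Z$ form a
bounded convex subset of $L^2(dt\otimes\P;H)$.

If $g$ is convex, Mazur's lemma gives a minimizing sequence with $Z^k\to Z$ in that
space. Then $x^k\to x=x_0+\int\ip Z{d\tilde B}$ uniformly in probability. The uniform
moment bounds on $\sup\varrho(x^k)$ show that $x>0$ and that $\E g(x^k_T)\to\E g(x_T)$.
A.e., $Z_t/x_t$ lies in the compact set of all $\psi_t(\nu)$ with $\nu$ a probability
measure. Measurable selection gives a portfolio with state $x$, and it is optimal.

By \eqref{pformula}, $x_tp_t=\E(x_Tg'(x_T)|\mathcal F_t)$. In case (U) this is negative,
and there is nothing more to prove. In case (MV), let $\tau$ be the first time at which
$x_t=\bar x$. Holding $\delta_{T-t}$ after $\tau$ keeps $x$ equal to $\bar x$. So
optimality forces $x_T=\bar x$ on $\{\tau\le T\}$. By continuity, either $x_T\le\bar x$
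a.s.\ or $x_T\ge\bar x$ a.s. It follows that $x_T=\bar x$ a.s.\ on $\{p_t=0\}$. Under an
equivalent measure, $\tilde B$ is a Brownian motion and $x$ is a martingale, so
$x_t=\bar x$ a.s.\ on $\{p_t=0\}$. The quadratic variation of $x$ does not charge
$\{t:x_t=\bar x\}$. Hence $\psi_t(\mu_t)=0$ a.e.\ on $\{p_t=0\}$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{oucor} and \ref{sheet}]
Equation \eqref{ou} is of the form \eqref{theta}, with $L(t,r)e_i=e^{-k_i(t-r)}e_i$ and
$w_i=\rho_ie_i+\sqrt{1-\rho_i^2}\,\tilde e_i$. The set $\Gamma_t$ lies in the closed span
of the $e_i$, so (A.5)(i) holds. Suppose that, for some $\alpha>0$,
\begin{align}\label{holder}
\sum_is_i^{-2}\ip{\psi_t(u)-\psi_t(u')}{e_i}^2\le C|u-u'|^\alpha .
\end{align}
Since $\psi_t(T-t)=0$, and $\ip\gamma{w_i}=\rho_i\ip\gamma{e_i}$ on $\Gamma_t$, this gives
(A.5)(ii). It also bounds the variance of $\ip{\psi_t(u)-\psi_t(u')}{\Upsilon^m_t}$ by
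$CT|u-u'|^\alpha$, and Dudley's inequality gives (A.5)(iii).

The functions $\ip{\varsigma(\cdot)}{e_i}/\lambda_i$ are orthonormal in $L^2[0,\bar T]$.
Up to sign, $\psi_t(u)-\psi_t(u')$ is the integral of $\varsigma$ over an interval of
length $|u-u'|$. So if $\inf s_i/\lambda_i>0$, Bessel's inequality gives \eqref{holder}
with $\alpha=1$. This proves Corollary \ref{oucor}.

In Kennedy's model, $\lambda_i=\bar T/((i-\frac12)\pi)$ and
$e_i(\tau)=\sqrt{2/\bar T}\cos(\tau/\lambda_i)$. Hence
$\ip{\varsigma(\tau)}{e_i}=\sqrt{2/\bar T}\,\lambda_i\sin(\tau/\lambda_i)$, and
\begin{align}\label{fourier}
|\ip{v_t(u)-v_t(u')}{e_i}|\le C\min\big(i^{-2},i^{-1}|u-u'|\big).
\end{align}
This gives \eqref{holder} with $\alpha=3-2\delta>0$. For $\tau\ge t$ we have
$v_t(\nu)(\tau)=-\int(t+u-\tau)^+\nu(du)$, and this function determines the probability
measure $\nu$. Theorem \ref{bonds} now gives the first claim of Corollary \ref{sheet}.

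For the second, \eqref{fourier} with $u'=0$ shows that
$\sup_ii^2|\ip{v_t(\nu)}{e_i}|<\infty$ for every finite signed measure $\nu$. For $t>0$,
the Gaussian variables $i^2\Theta^i_t$ have variances tending to infinity, so they are
almost surely unbounded.
\end{proof}

\end{document}
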